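# Tight Bounds in the Task Size Ratio for SRPT Speed Scaling with MapReduce Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs made of map and reduce tasks arrive online at $K$ identical servers with power function $s^\alpha$, $\alpha>1$. The cost is the sum of the task flow times plus the energy. For an SRPT based algorithm, Vaze and Nair gave a competitive ratio bound that is linear in $\beta$, the ratio of the largest task size to the smallest reduce task size. We show that, for fixed $\alpha$ and every $K$, the competitive ratio of this algorithm is $\Theta(\beta^\theta)$ with $\theta=\frac{\alpha(\alpha-1)}{\alpha^2+\alpha-1}$. No randomized algorithm that uses the same information has a ratio of smaller order.

We also determine two related functions of $\beta$ and $K$, up to factors depending only on $\alpha$. One is the largest ratio between the optimal offline costs with and without precedence constraints. The other is the best competitive ratio when bounds on the task sizes are known, but reduce tasks are revealed only after their map tasks finish. Both are $\Omega(\beta^\theta)$. In particular, no guarantee independent of $\beta$ holds against the optimum without precedence constraints, although one was claimed for $\alpha<2$.

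## I. Introduction

In a MapReduce system, the reduce tasks of a job wait until its last map task is complete. When delay is counted per task, one long map task can therefore hold up many short tasks. Servers with tunable speed can shorten this wait by spending energy, and the usual objective that captures the tradeoff is *flow time plus energy*.

Without precedence constraints, constant competitive algorithms are known for one server [2], [3]. On multiple servers, shortest remaining processing time (SRPT) scheduling has a competitive ratio that depends only on the power function [4]. Parallel jobs whose delay is counted per job are studied in [5], [6], and jobs of unknown size but known density in [9].

For fixed speed servers, Garg et al. [7] treat task flow time under known precedence constraints, using speed augmentation. If tasks are revealed only when their predecessors finish, the competitive ratio for weighted completion time is linear in the number of tasks [8].

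The closest work is that of Vaze and Nair [1]. Their algorithm, which we call *free-SRPT*, serves the shortest executable tasks with power proportional to the number of outstanding tasks. Under a many tasks scaling, they bound its competitive ratio by $(2-1/K)^\alpha(2\beta+2\alpha)+o(1)$. For a second algorithm and $\alpha<2$, they state the bound $8+\frac{4}{2-\alpha}+3^\alpha$. Both analyses compare against an optimum that may ignore the precedence constraints. We know of no earlier lower bound in terms of $\beta$ for this problem.

We ask how far the dependence on $\beta$ can be reduced. Throughout, let

$$\gamma=1-\frac1\alpha,\qquad \theta=\frac{\alpha\gamma}{\alpha+\gamma}=\frac{\alpha(\alpha-1)}{\alpha^2+\alpha-1},$$

$$\Gamma=\min\{\beta,(\beta K^\gamma)^{1/(1+\gamma)}\}^\gamma,\qquad \Lambda=\min\{\beta^\alpha,\beta K^\gamma\}^{\gamma/\alpha}.$$

For example, $\theta=2/5$ when $\alpha=2$, and $\theta=6/11$ when $\alpha=3$. We prove the following for task flow time plus energy, for all $\alpha>1$, $K\ge1$ and $\beta\ge1$.

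1. **The competitive ratio of free-SRPT is $\Theta_\alpha(\beta^\theta)$.** It lies between $2^{-16}\beta^\theta$ and $140\alpha^3\beta^\theta$, with no scaling assumption. The lower bound holds for every randomized *load-blind* algorithm. Such an algorithm, like free-SRPT, uses only the total number of waiting reduce tasks as long as at least $K$ tasks are executable.

2. **The price of precedence is $\Theta_\alpha(\beta^\theta+\Gamma)$.** This is the largest ratio between the optimal offline costs with and without the constraints. It is unbounded for every $\alpha>1$, even on one server with identical jobs. Hence the bound for $\alpha<2$ in [1] cannot hold against the benchmark used in its proof.

3. **With hidden reduce tasks, the best competitive ratio is $\Theta_\alpha(\beta^\theta+\Lambda)$.** Here the algorithm knows bounds on the task sizes, but learns nothing else about the reduce tasks of a job until its map tasks finish. The upper bound is deterministic, and the lower bound allows randomization.

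Items 1 and 3 compare against the true optimum, which respects the constraints. Against that optimum, we prove no lower bound for algorithms that give priority to map tasks according to the reduce tasks behind them.

Hiding a valuable successor behind one of many identical tasks is a known device [7], [8]. The exponent $\theta$ comes from releasing such groups at a particular rate: clearing the reduce tasks at that rate is cheap, while clearing the map tasks is expensive. For the upper bounds, we use potential functions from [2]–[4] as tools. The new step is to bound the number of waiting reduce tasks by two fluid queues, one that counts tasks and one that measures work.

## II. System Model

We use the model of [1]. An input is a finite set of jobs. Job $i$ arrives at time $a_i$ with a nonempty vector $\mathsf m_i$ of positive map task sizes and with $r_i\ge1$ reduce tasks.

Every task has size at most $\beta$, and every reduce task has size at least $1$. This is only a choice of units, since scaling all sizes and arrival times scales all costs equally. We write $w_j$ for the size of task $j$, and $W=\sum_jw_j$.

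**Definition 1.** An outstanding reduce task is *caged* if its job has an unfinished map task. Every other outstanding task is *free*. Their numbers at time $t$ are $n_c(t)$ and $n_f(t)$, and $n=n_c+n_f$.

Only free tasks can be processed. Preemption and migration are allowed. A task occupies at most one server at a time, and a server may divide its speed among several tasks, as in [1, Sec. V]. If server $k$ has speed $s_k(t)$, the cost is

$$C=\int n(t)\,dt+\int\sum_{k=1}^Ks_k(t)^\alpha\,dt.$$

Let $C^{\mathsf{OPT}}$ be the optimal offline cost. Let $\tilde C\le C^{\mathsf{OPT}}$ be the optimal offline cost when every task is free on arrival. The *competitive ratio* of an algorithm is the supremum of $\mathbb E[C]/C^{\mathsf{OPT}}$ over inputs. The *price of precedence* is the supremum of $C^{\mathsf{OPT}}/\tilde C$.

**Definition 2.** A *reduce-blind* algorithm knows $\alpha$, $K$ and the size bounds $1$ and $\beta$. It learns of a task, including its size and its job, only when the task becomes free. A *load-blind* algorithm has two further powers. It always observes $n(t)$, and whenever $n_f(t)<K$ it may inspect in full all jobs that have arrived.

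For $a,b\ge0$ and $T>0$, the weighted AM–GM inequality gives

$$a^\gamma b\le\gamma a+\frac{b^\alpha}{\alpha},\qquad a^\gamma b\le aT+\frac{b^\alpha}{T^{\alpha-1}}.\tag{1}$$

Define $\varphi(r)=r\max\{1,r/K\}^\gamma$, and note that $\varphi(r)/r$ is nondecreasing. Let $r_\Gamma,r_\Lambda\ge1$ be the solutions of

$$\varphi(r_\Gamma)=\beta,\qquad \varphi(r_\Lambda)=\beta r_\Lambda^\gamma.$$

Solving these equations shows that $\Gamma=r_\Gamma^\gamma$ and $\Lambda=r_\Lambda^{\gamma/\alpha}$. The following estimates are proved in Appendix A.

**Proposition 1.**

(a) $\tilde C\ge W$ and $\tilde C\ge\frac14\sum_i\varphi(r_i)$.

(b) $C^{\mathsf{OPT}}\ge\sum_ir_i^\gamma\|\mathsf m_i\|_\alpha$.

(c) Any $r$ free unit tasks can be completed in time at most $2\varphi(r)/r$, using power at most $r$.

## III. Lower Bounds

**Theorem 1.** *For all $\alpha>1$, $K\ge1$ and $\beta\ge1$:*

*(a) every load-blind algorithm has competitive ratio at least $2^{-16}\beta^\theta$;*

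*(b) the price of precedence is at least $\max\{2^{-16}\beta^\theta,\Gamma/16\}$;*

*(c) every reduce-blind algorithm has competitive ratio at least $\max\{2^{-16}\beta^\theta,\Lambda/14\}$.*

*The algorithms in (a) and (c) may be randomized.*

One construction gives all three $\beta^\theta$ terms. These terms are below $1$ when $\beta<32$, so we assume $\beta\ge32$ in the construction.

**Input:** For positive integers $G$ and $m$, set

$$R=\left\lfloor(\beta/32)^{\alpha/(\alpha+\gamma)}\right\rfloor,\quad N=RGm,\quad s=(NR)^{1/\alpha},\quad T=\frac{N\beta}{16s}.$$

A batch of $G$ jobs arrives at each of the $R$ times $0,T/R,\dots,(R-1)T/R$. Every job has $Km$ map tasks of size $\beta$. In each batch, one job is chosen uniformly and independently to be *heavy*, and it has $KN$ unit reduce tasks. The other jobs are *light*, and have $K$ unit reduce tasks each.

With $A=K\beta N^{1+\gamma}$, we have

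$$KNRT=Ks^\alpha T=AR^\gamma/16.\tag{2}$$

**Lemma 1.** *If $G=1$, then $\tilde C\le9A$. If $G\ge\beta$, then $C^{\mathsf{OPT}}\le9A$ for every choice of heavy jobs.*

*Proof.* Call the reduce tasks of heavy jobs *urgent*. If $G\ge\beta$, call the map tasks of heavy jobs urgent too. In that case $m\beta\le N$.

Spread the urgent tasks of each batch evenly over the servers, with map tasks first. Each server receives at most $2N$ tasks and at most $2N$ work. At speed $2NR/T=32sR/\beta$, it finishes them within time $T/R$. Since $R^{\alpha+\gamma}\le(\beta/32)^\alpha$, equation (2) bounds the total energy for urgent tasks by

$$KTs^\alpha(32R/\beta)^\alpha\le A/16.$$

Their total flow time is at most $2KNT\le A/8$.

From time $T$, spread the remaining tasks evenly, again with map tasks first, and use speed $N^{1/\alpha}$. Each server receives at most $N$ map tasks and $N$ unit tasks, so this takes time at most $2\beta N^\gamma$. The energy is at most $2A$. Since $T\le\beta N^\gamma$, the flow time is at most $2KN\cdot3\beta N^\gamma=6A$.

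In every phase the servers finish their map tasks simultaneously. Hence the schedule respects the constraints when $G\ge\beta$. ∎

**Lemma 2.** *If $G=1$, then $C^{\mathsf{OPT}}\ge AR^\gamma/64$. If $G$ is even and $G\ge2K$, every load-blind algorithm has expected cost at least $AR^\gamma/64$.*

*Proof.* Consider a schedule that respects the constraints. Call a batch *late* if its heavy job has an unfinished map task at time $2T$. Call it *served* if at least half of its map work $KGm\beta$ is done by time $2T$. Let $g_1$ and $g_2$ be the numbers of late and served batches.

The flow time is at least $g_1KNT$. For every speed $x\ge0$ we have $x^\alpha\ge s^{\alpha-1}(x-s)$. Also $s^{\alpha-1}\beta=16RT$. The energy spent in $[0,2T]$ is therefore at least

$$s^{\alpha-1}g_2\frac{KGm\beta}{2}-2TKs^\alpha=KNT(8g_2-2R).$$

Adding the flow time and one eighth of the energy gives

$$C\ge KNT\,(g_1+g_2-R/4).$$

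By (2), it suffices to show that each batch is late or served with probability at least $1/2$. For $G=1$ this always holds.

Now let $G\ge2K$ be even. Fix a batch, the random bits of the algorithm, and the heavy jobs of all other batches. Simulate the algorithm with the correct increase of $n(t)$ at the arrival of this batch, which does not depend on the identity of its heavy job. Whenever a job of the batch finishes its map tasks, report that it is light. Stop when $G/2$ jobs of the batch have done so. Let $H$ be the set of these jobs, breaking ties by label. If the simulation never stops, $H$ has fewer than $G/2$ members.

Between the arrival of the batch and the stopping time, at least $G/2\ge K$ map tasks are free, so no inspection is possible. With probability at least $1/2$, the heavy job lies outside $H$. In that event the real run agrees with the simulation until the stopping time. Thus, if the heavy job finishes its map tasks by time $2T$, so do at least $G/2$ jobs of the batch. The batch is therefore late or served. ∎

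*Proof of Theorem 1.* We have $R^\gamma\ge\beta^\theta/64$. Lemmas 1 and 2 give a ratio of at least $R^\gamma/576\ge2^{-16}\beta^\theta$. Taking $G=1$ proves the first term of (b). Taking an even $G\ge\max\{\beta,2K\}$ and averaging over the heavy jobs proves (a), and hence the first term of (c).

For the other two terms, consider a single job with one map task of size $\beta$ and $r$ unit reduce tasks.

For (b), take $r=\lfloor r_\Gamma\rfloor$. Without constraints, we can run the reduce tasks as in Proposition 1(c), and then the map task at speed $1$. This gives $\tilde C\le6\varphi(r)+2\beta\le8\beta$. By Proposition 1(b), $C^{\mathsf{OPT}}\ge r^\gamma\beta\ge\Gamma\beta/2$.

For (c), we balance two indistinguishable inputs, in the spirit of [5]. For any $r\le r_\Lambda$, running the map task at speed $r^{1/\alpha}$ and then using Proposition 1(c) gives

$$C^{\mathsf{OPT}}\le3\beta r^\gamma+4\varphi(r)\le7\beta r^\gamma.$$

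Let $\beta/u$ be the expected time that a reduce-blind algorithm takes to finish the map task. This does not depend on $r$, and we may assume it is finite. The expected energy is at least $\beta u^{\alpha-1}$ by Jensen's inequality, and the expected flow time is at least $r\beta/u$. The inputs with $r=1$ and $r=\lfloor r_\Lambda\rfloor$ force a ratio of at least

$$\frac17\max\left\{u^{\alpha-1},\frac{\lfloor r_\Lambda\rfloor^{1/\alpha}}u\right\}\ge\frac{\lfloor r_\Lambda\rfloor^{\gamma/\alpha}}7\ge\frac{\Lambda}{14}.\qquad∎$$

*Discussion:* For $\mathsf J$ jobs, the many tasks scaling of [1] requires $\mathsf J\beta K^2\max_ir_i^\gamma=o(W)$. The batch construction satisfies it as $m\to\infty$, because $\mathsf J=RG$ is fixed while $\max_ir_i$ and $W$ grow linearly in $m$. The single job examples do not satisfy it. When $G=1$ all jobs are identical, so the construction also meets the condition of [1, Sec. V] that all jobs have equally many reduce tasks.

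## IV. Task Based Flow Time with Free-SRPT

Call a time *saturated* if $n_f\ge K$, and *unsaturated* otherwise.

**Algorithm (free-SRPT [1, Sec. IV]):** Serve the $\min\{n_f,K\}$ free tasks of least remaining size, one per server, with a fixed rule for ties. The speeds are as follows.

- At saturated times, every server has speed $((n+1)/K)^{1/\alpha}$.
- At unsaturated times, a free reduce task has speed $1$. If job $i$ has $b$ unfinished map tasks, each has speed $((r_i+b+2)/b)^{1/\alpha}$.

This algorithm is load-blind, and its total power is at most $3n$.

**Theorem 2.** *For all $\alpha>1$, $K\ge1$ and $\beta\ge1$, the cost $C$ of free-SRPT satisfies*

$$C\le140\alpha^3\beta^\theta\,C^{\mathsf{OPT}}\qquad\text{and}\qquad C\le(108\alpha^3\beta^\theta+80\alpha^2\Gamma)\,\tilde C.$$

Since $C^{\mathsf{OPT}}\le C$, Theorems 1 and 2 together give items 1 and 2 of the introduction.

Our first lemma reduces the problem to bounding the time that tasks spend caged. It is proved in Appendix B, with a potential function of the type used in [3], [4].

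**Lemma 3.** *Let each task become free at an arbitrary time, no earlier than its arrival, and count it as caged until then. Suppose that the $\min\{n_f,K\}$ free tasks of least remaining size are always served, one per server, at piecewise constant speeds of at least $\max\{1,n_f/K\}^{1/\alpha}$. Then*

$$\int n\,dt\le\alpha\left(\int n_c\,dt+2\tilde C\right).$$

Next we need fluid queues that are allowed to pause. A *floor* is a nonnegative step function $B(t)$ that vanishes outside a bounded interval. The following lemma is proved in Appendix C.

**Lemma 4.** *Let $B$ be a floor and let $\kappa\ge1$.*

*(a) Let $c>0$, and give each task a mass $\mu_j\in[0,1]$ with $c\mu_j\le\kappa w_j$. Let $x$ start at $0$ and jump by $\mu_j/K$ when task $j$ arrives. Between arrivals, let $x'=-x^{1/\alpha}/c$ if $x>B$, and $x'=0$ otherwise. Then*

$$K\int x\,dt\le\kappa^\alpha\tilde C+\alpha K\int B\,dt.$$

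*(b) Let $z\ge0$ be piecewise continuously differentiable and vanish outside a bounded interval. Suppose that $z$ increases only at arrivals, each time by at most the arriving work divided by $K\beta$. Suppose also that $z'\le-z^{1/\alpha}/(\kappa\beta)$ at almost all times with $z>B$. Then*

$$K\beta\int z^\gamma|z'|\,dt\le\kappa^\alpha\tilde C+\alpha K\int B\,dt.$$

Let $U$ be the integral of $n_c$ over the unsaturated times of free-SRPT. The next lemma is the main step.

**Lemma 5.** *Under free-SRPT, $\int n_c\,dt\le25\alpha^2\beta^\theta\tilde C+4\alpha U$.*

*Proof.* Put $h=\beta^{\theta/\alpha}$ and $\rho=2\alpha\beta/h\ge1$. The definition of $\theta$ gives

$$h^\alpha=(\beta/h)^\gamma=\beta^\theta.\tag{3}$$

Write $\nu=n/K$ and $X=n_c/K$. Let $v$ be the remaining work of all outstanding tasks, divided by $K\beta$. Both $X$ and $v$ are at most $\nu$.

*The queue that counts tasks.* Let $y$ be the queue of Lemma 4(a) with $c=\kappa=h$, with mass $1$ for reduce tasks and mass $0$ for map tasks. Its floor is $X$ at unsaturated times and $0$ at saturated times. Reduce tasks have size at least $1$, so the lemma applies and gives

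$$K\int y\,dt\le\beta^\theta\tilde C+\alpha U.\tag{4}$$

*The queue that measures work.* Define

$$z=v+\frac{(X-y)_+}{\rho}.$$

We check the hypotheses of Lemma 4(b). An arrival raises $X$ and $y$ equally, so it raises $z$ only through $v$. All other changes of $X$ are downward jumps. At unsaturated times $y$ is constant whenever $y\le X$, so $z$ does not increase.

At saturated times, $v'\le-\nu^{1/\alpha}/\beta$. The term $(X-y)_+$ can grow only when $y\le X\le\nu$, and then its rate is at most $\nu^{1/\alpha}/h$. Since $(1-\frac1{2\alpha})^\alpha\ge\frac12$ and $z\le2\nu$, we get

$$-\beta z'\ge\left(1-\frac1{2\alpha}\right)\nu^{1/\alpha}\ge(\nu/2)^{1/\alpha}\ge(z/4)^{1/\alpha}.\tag{5}$$

Take $\kappa=4^{1/\alpha}$. Let $B=0$ at saturated times, and at unsaturated times let

$$B=\frac1{K\beta}\sum_{j\text{ outstanding}}w_j+\frac X\rho\ \ge z.$$

At unsaturated times, every free task is served at speed at least $1$. A task therefore spends at most $\beta$ unsaturated time caged, and at most $\beta$ unsaturated time free. Hence $K\int B\,dt\le2W+U/\rho$. Lemma 4(b) and $W\le\tilde C$ yield

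$$Q:=K\beta\int z^\gamma|z'|\,dt\le6\alpha\tilde C+\alpha U/\rho.\tag{6}$$

*Combining the queues.* The quantity $(X-y)_+$ is at most $\rho z$ and at most $\nu$. At saturated times, (5) therefore gives

$$X\le y+(\rho z)^\gamma\nu^{1/\alpha}\le y+2\beta\rho^\gamma z^\gamma|z'|.$$

Thus $\int n_c\,dt\le U+K\int y\,dt+2\rho^\gamma Q$. We have $\rho^\gamma\le\rho$, and (3) gives $\rho^\gamma\le2\alpha\beta^\theta$. Substituting (4) and (6) completes the proof. ∎

The term $U$ is bounded one job at a time in Appendix D.

**Lemma 6.** *$U\le2\beta^\theta C^{\mathsf{OPT}}$ and $U\le5\Gamma\tilde C$.*

*Proof of Theorem 2.* The power is at most $3n$, so Lemmas 3 and 5 give

$$C\le4\int n\,dt\le108\alpha^3\beta^\theta\tilde C+16\alpha^2U.$$

Both claims follow from Lemma 6 and $\tilde C\le C^{\mathsf{OPT}}$. ∎

*Discussion:* At unsaturated times a map task of job $i$ has speed at least $(r_i/K)^{1/\alpha}$, so $U\le\beta K^{1/\alpha}\sum_ir_i^\gamma$. This is $o(W)$ under the many tasks scaling. In that regime the term $\Gamma$ disappears, and the price of precedence is $\Theta_\alpha(\beta^\theta)$ for every $K$.

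## V. Task Based Flow Time with Hidden Reduce Tasks

A reduce-blind algorithm does not know $n(t)$, so it cannot run free-SRPT. Our algorithm instead serves map tasks in order of arrival, at a speed that is raised by the factor

$$\lambda=\max\{\beta^\theta,\Lambda\}^{1/(\alpha-1)}.$$

**Algorithm:** Simulate two systems of $K$ servers, each with its own copies of the tasks.

- System 1 holds only map tasks. Let $z$ be its remaining work divided by $K\beta$. It serves its $K$ earliest unfinished tasks, or all of them if there are fewer, at speed $\lambda(1+z)^{1/\alpha}$ each.
- System 2 holds all tasks. A reduce task becomes free in it when System 1 finishes the map tasks of that job. With $n_f$ denoting its own number of free tasks, it serves the $\min\{n_f,K\}$ shortest at speed $\max\{1,n_f/K\}^{1/\alpha}$.

On the real servers, each unfinished task is processed at the sum of its two simulated rates. A task served by both systems gets a server to itself. Every other server takes at most one task from each system.

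A real task finishes no later than any of its copies. The algorithm is therefore feasible and reduce-blind.

**Theorem 3.** *For all $\alpha>1$, $K\ge1$ and $\beta\ge1$, this deterministic reduce-blind algorithm has competitive ratio $O_\alpha(\beta^\theta+\Lambda)$.*

*Proof.* Let $E_1$ be the energy of System 1, and $F_2$ the flow time of System 2. The energy of System 2 is at most $F_2$. Since $(a+b)^\alpha\le2^{\alpha-1}(a^\alpha+b^\alpha)$, the real cost is at most $F_2+2^{\alpha-1}(E_1+F_2)$. It suffices to show that $E_1$ and $F_2$ are both $O_\alpha(\lambda^{\alpha-1})C^{\mathsf{OPT}}$.

*Energy.* When System 1 has fewer than $K$ tasks, let $B$ be the sum of their original sizes divided by $K\beta$. Otherwise let $B=0$. A task spends at most $\beta/\lambda$ time in the first situation, so $K\int B\,dt\le W/\lambda$.

If $z>B$, all servers of System 1 are busy and $z'=-\lambda(1+z)^{1/\alpha}/\beta$. Lemma 4(b) with $\kappa=1$ gives

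$$Q:=K\beta\int z^\gamma|z'|\,dt\le2\alpha\tilde C.$$

A unit of work costs energy $\lambda^{\alpha-1}(1+z)^\gamma\le\lambda^{\alpha-1}(1+z^\gamma)$. Hence

$$E_1\le\lambda^{\alpha-1}(W+Q)\le3\alpha\lambda^{\alpha-1}\tilde C.$$

Moreover, $\lambda z\le\beta z^\gamma|z'|$ whenever $z>B$, so

$$K\int z\,dt\le(W+Q)/\lambda\le3\alpha\tilde C/\lambda.\tag{7}$$

*Length of a map phase.* Take $z$ to be right-continuous, and define

$$\omega(t)=\frac\beta\lambda\int_0^{z(t)}(1+u)^{-1/\alpha}du\le\frac{\beta z(t)^\gamma}{\gamma\lambda}.$$

The function $\omega$ jumps only upward, and it decreases at rate at most $1$.

Consider the map tasks of job $i$ together with those ahead of them in System 1. Let $u\le z$ be their remaining work divided by $K\beta$. While at least $K$ of them remain, $u'\le-\lambda(1+u)^{1/\alpha}/\beta$, so this stage lasts at most $\omega(a_i)$. Afterwards, all of them are served at speed at least $\lambda$. Thus, in System 2,

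$$\int n_c\,dt\le\sum_ir_i\,\omega(a_i)+\sum_ir_i\|\mathsf m_i\|_\infty/\lambda.\tag{8}$$

*The first sum in (8).* Fix an optimal schedule without constraints, and let $\tilde s(t)$ be its average server speed. By convexity, $K\int\tilde s^\alpha dt\le\tilde C$.

Suppose that a reduce task of job $i$ has flow time $f$ in this schedule. Then $\omega(a_i)\le f+\omega(t)$ at every time $t$ at which the task is processed. Integrate this over the first unit of work of the task, and sum over all reduce tasks. Hölder's inequality and (7) give

$$\begin{aligned}\sum_ir_i\,\omega(a_i)&\le\tilde C+K\int\omega\tilde s\,dt\\&\le\tilde C+\frac\beta{\gamma\lambda}\left(K\int z\,dt\right)^\gamma\tilde C^{1/\alpha}\le\left(1+\frac{3\alpha}{\gamma}\cdot\frac\beta{\lambda^{1+\gamma}}\right)\tilde C.\end{aligned}$$

Since $\theta/(\alpha-1)=1/(\alpha+\gamma)$, we have $\lambda^{\alpha+\gamma}\ge\beta$. Hence $\beta/\lambda^{1+\gamma}\le\lambda^{\alpha-1}$.

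*The second sum in (8).* Our choice of $\lambda$ ensures that $r_\Lambda^{1/\alpha}\le\lambda^\alpha$. If $r_i\le r_\Lambda$, the term of job $i$ is at most $\lambda^{\alpha-1}r_i^\gamma\|\mathsf m_i\|_\alpha$. Otherwise,

$$\frac{\varphi(r_i)}{r_i}\ge\frac{\varphi(r_\Lambda)}{r_\Lambda}=\beta r_\Lambda^{-1/\alpha}\ge\frac\beta{\lambda^\alpha},$$

and the term is at most $r_i\beta/\lambda\le\lambda^{\alpha-1}\varphi(r_i)$. By Proposition 1, the sum is at most $5\lambda^{\alpha-1}C^{\mathsf{OPT}}$.

Lemma 3, applied to System 2 with the bound (8), now gives $F_2=O_\alpha(\lambda^{\alpha-1})C^{\mathsf{OPT}}$. ∎

*Discussion:* This proof also explains the exponent. Raising the speed of map tasks by a factor $\lambda$ costs a factor $\lambda^{\alpha-1}$ in energy. It leaves a factor $\beta/\lambda^{1+\gamma}$ in the time that reduce tasks wait behind queued map work. The two factors are equal when both are $\beta^\theta$.

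## VI. Conclusions

For each fixed $\alpha$, the linear dependence on $\beta$ in the guarantee for free-SRPT improves to $\beta^\theta$, and no load-blind algorithm improves on that order. The constant in the lower bound is absolute, and $\theta\to1$ as $\alpha\to\infty$. Hence no exponent below $1$ works for all $\alpha$ in this class of algorithms.

The same exponent governs the price of precedence and the cost of hiding the reduce tasks, until $K$ is large enough for $\Gamma$ or $\Lambda$ to dominate. A guarantee independent of $\beta$ therefore needs an algorithm that is not load-blind, and an analysis that keeps the precedence constraints in the benchmark. We have not determined the best dependence of the constants on $\alpha$.

## Appendix A: Proof of Proposition 1

The function $s^\alpha$ is superadditive. We may therefore bound the cost of each task, or of each job, separately and add the results.

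(a) A task of size $w$ with flow time $T$ costs at least $T+w^\alpha/T^{\alpha-1}\ge w$, by convexity and (1). This gives $\tilde C\ge W$. It also shows that a job with $r$ reduce tasks costs at least $r$.

Now let $T$ be the time from the arrival of this job until $\lceil r/2\rceil$ of its reduce tasks are complete. By convexity and (1), the job costs at least

$$\frac{rT}2+\frac{(r/2)^\alpha}{(KT)^{\alpha-1}}\ge\frac r4\left(\frac rK\right)^\gamma.$$

Hence it costs at least $\varphi(r)/4$.

(b) If the map tasks of job $i$ finish at time $a_i+T$, the job costs at least $r_iT+\|\mathsf m_i\|_\alpha^\alpha/T^{\alpha-1}$. Apply (1).

(c) If $r\le K$, use $r$ servers at speed $1$. Otherwise, give each server at most $\lceil r/K\rceil\le2r/K$ tasks and use speed $(r/K)^{1/\alpha}$. ∎

## Appendix B: Proof of Lemma 3

Fix an optimal schedule without constraints, which we call the *reference*. If the optimum is not attained, use near-optimal schedules and pass to the limit; the same convention applies throughout the paper. Let $\tilde n$ be its number of outstanding tasks and $\tilde s$ its average server speed. By convexity,

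$$\int(\tilde n+K\tilde s^\alpha)\,dt\le\tilde C.\tag{9}$$

Let $n(t,q)$ count the outstanding tasks of the algorithm, free or caged, with remaining size greater than $q$. Define $\tilde n(t,q)$ likewise for the reference. Put $f(d)=\sum_{k=1}^d(k/K)^\gamma$ for integers $d\ge1$, and $f(d)=0$ for $d\le0$. Let

$$\Phi(t)=\int_0^\infty f\big(n(t,q)-\tilde n(t,q)\big)\,dq.$$

This function is zero at the start and at the end. It does not jump when a task arrives, becomes free, or completes.

Processing $\delta$ work of a task lowers the corresponding count by one on a $q$-interval of length $\delta$. The argument of $f$ never exceeds $n$. By (1), the reference therefore raises $\Phi$ at rate at most

$$K\tilde s\,(n/K)^\gamma\le\gamma n+K\tilde s^\alpha/\alpha.$$

Processing by the algorithm never raises $\Phi$. If $n_f\ge K$, the $n_f-K$ unserved free tasks are at least as large as every served task. So at each $q$ where the algorithm lowers its count, the argument of $f$ stays at least $n_f-K-\tilde n$. The algorithm thus lowers $\Phi$ at rate at least

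$$K\left(\frac{n_f}K\right)^{1/\alpha}\left(\frac{(n_f-K-\tilde n)_+}K\right)^\gamma\ge n_f-K-\tilde n.$$

Substituting $n_f=n-n_c$, we obtain, for every value of $n_f$,

$$\Phi'\le-\frac n\alpha+n_c+\min\{n_f,K\}+\tilde n+\frac{K\tilde s^\alpha}\alpha.$$

Every served task has speed at least $1$, so $\int\min\{n_f,K\}\,dt\le W\le\tilde C$. Integrating and using (9) proves the lemma. ∎

## Appendix C: Proof of Lemma 4

(a) We use a potential of the type introduced for fractional flow time in [2]. Let $\tilde w_j(t)$ be the remaining size of task $j$ in the reference, and let

$$\tilde x=\frac1K\sum_{j\text{ arrived}}\mu_j\frac{\tilde w_j}{w_j}.$$

Then $K\tilde x\le\tilde n$, and $-c\tilde x'\le\kappa\tilde s$ between arrivals. The functions $x$ and $\tilde x$ have the same jumps, so $d=(x-\tilde x)_+$ is continuous. It starts at zero, and it ends at zero because $x$ empties in finite time.

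If $x>B$, then $cd^\gamma x'=-d^\gamma x^{1/\alpha}\le-d$. If $x\le B$, then $cd^\gamma x'=0\le B-d$. By (1), the potential $\Psi=cd^{1+\gamma}/(1+\gamma)$ satisfies

$$\Psi'\le B-d+d^\gamma\kappa\tilde s\le B-\frac d\alpha+\frac{(\kappa\tilde s)^\alpha}\alpha.$$

Integration gives $\int d\,dt\le\kappa^\alpha\int\tilde s^\alpha dt+\alpha\int B\,dt$. The claim follows from $x\le\tilde x+d$ and (9).

(b) Let $x$ be the queue of part (a) with $\mu_j=w_j/\beta$ and $c=\kappa\beta$.

We first show that $z\le x$ at all times. The difference $z-x$ starts at zero and never jumps upward. Suppose that $z>x$. If $x\le B$, then $x'=0\ge z'$. Otherwise $z>x>B$, and $z'\le-z^{1/\alpha}/c\le x'$. So the difference cannot increase while positive, and hence it never becomes positive.

By convexity, each upward jump of $z^{1+\gamma}$ is at most the simultaneous jump of $x^{1+\gamma}$. Both functions start and end at zero, so for each of them the total decrease equals the sum of the upward jumps. The function $x$ has no downward jumps. Therefore

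$$K\beta\int z^\gamma|z'|\,dt\le K\beta\int x^\gamma|x'|\,dt\le K\int x\,dt,$$

and part (a) completes the proof. ∎

## Appendix D: Proof of Lemma 6

Fix a job with map sizes $\mathsf m$ and $r$ reduce tasks. Let $b(q)$ be the number of its map tasks of size greater than $q$. Let $\tau$ be the unsaturated time during which the job has an unfinished map task. The job contributes $r\tau$ to $U$.

At unsaturated times, all unfinished map tasks of the job are served at a common speed. Let $q$ be the integral of this speed over the unsaturated times so far. At most $b(q)$ map tasks remain, so the speed is at least $\max\{1,r/b(q)\}^{1/\alpha}$. Consequently,

$$r\tau\le\int_0^\beta\min\{r,\ r^\gamma b(q)^{1/\alpha}\}\,dq.\tag{10}$$

*First bound.* Split the integral at $q=1$ and apply Hölder's inequality, which produces a logarithmic factor like the one for makespan in [6]:

$$r\tau\le r+r^\gamma\left(\int_1^\beta b(q)q^{\alpha-1}dq\right)^{1/\alpha}\left(\int_1^\beta\frac{dq}q\right)^\gamma\le r+r^\gamma\|\mathsf m\|_\alpha(\ln\beta)^\gamma.$$

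We have $(\ln\beta)^\gamma\le\beta^{\gamma/2}\le\beta^\theta$. Summing over jobs and using Proposition 1 gives

$$U\le W+\beta^\theta C^{\mathsf{OPT}}\le2\beta^\theta C^{\mathsf{OPT}}.$$

*Second bound.* Let $M=\int_0^\beta b(q)\,dq$ be the map work of the job. Since $b$ is integer valued, $b^{1/\alpha}\le b$. If $r\le r_\Gamma$, then (10) gives $r\tau\le\Gamma M$.

If $r>r_\Gamma$, then $r\beta/r_\Gamma=r\varphi(r_\Gamma)/r_\Gamma\le\varphi(r)$. By (10) and Hölder's inequality,

$$r\tau\le(r\beta)^\gamma M^{1/\alpha}\le\Gamma\varphi(r)^\gamma M^{1/\alpha}\le\Gamma(\varphi(r)+M).$$

Summing over jobs and using Proposition 1(a) gives $U\le5\Gamma\tilde C$. ∎
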